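\documentclass[pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Far}{\mathfrak{m}}

\begin{document}

\title{Informational Signatures of Long-Range Order:\\
A sharp excess-entropy test for mixing up to periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The excess entropy $\EE(\ell)$ of a stationary process is the information that its past carries about its next $\ell$ outputs. It can diverge at many rates, from $\log\log\ell$ to powers of $\ell$, and little is known about what a given rate implies for a process' organization. Here, we show that if $\sum_\ell \EE(\ell)/(\ell\log^2\ell)$ converges, then everything determined by the remote past is generated by periodic events. In particular, a totally ergodic process that passes this test is a Kolmogorov process, so it is mixing and has an absolutely continuous power spectrum. The test is sharp: every nondecreasing bound $G\geq1$ that fails it is obeyed by a totally ergodic binary process that does not mix. To our knowledge, the conclusion was previously available only for bounded excess entropy or for zero entropy rate. In continuous time the threshold is logarithmic: an ergodic process either is Kolmogorov or has $\liminf \EE(\ell)/\log\ell\geq c_0$, for an absolute constant $c_0>0$. These results follow from one inequality, valid for all stationary processes, that bounds the power of the deterministic component at frequencies away from simple fractions.
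\end{abstract}

\maketitle

\section{Introduction}

Some signals eventually forget everything: their distant future is asymptotically independent of all that has been observed. Others carry long-range order, such as the phase of a hidden oscillation, that is never lost no matter how much noise covers it. Samorodnitsky discussed the failure of mixing as a possible definition of long memory, since it does not depend on how the outputs are labeled \cite{Samo}. Divergence of the excess entropy $\EE(\ell)$ is another definition with this virtue \cite{Bial,CF}. It also comes with a rate.

What does the rate mean? Marzen and Crutchfield found a divergence of order $\log\log\ell$ in fractal renewal processes at their critical tail exponent \cite{MC}. They contrasted it with the $\log\ell$ divergence at the period-doubling onset of chaos, and they left open whether the form of a divergence is tied to the mechanism behind it. Most of the evidence on this question consists of examples \cite{CF,Trav,Debo12,Debo14}. An example shows that a mechanism can produce a rate. The inverse problem calls for a statement in the other direction, that a rate excludes a kind of organization in every process.

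For long-range order we know of two such statements. First, if an ergodic process has bounded excess entropy, then its remote past determines only a position in a finite cycle. This follows from Berbee's work; see Ref.~\cite{Berb} and Ref.~\cite[Sec.~4]{Brad}. Second, Blume \cite{Blum} proved an entropic counterpart of the Morse--Hedlund theorem \cite{Mors}. If $\phi$ is positive and increasing with $\int_1^\infty \phi(x)x^{-2}dx<\infty$, then the block entropy $H(\ell)$ of every nonconstant, totally ergodic binary process satisfies $\limsup H(\ell)/\phi(\log_2\ell)=\infty$. (Reference~\cite{Faln} restates and extends this.) At zero entropy rate $H(\ell)=\EE(\ell)$, so Blume's theorem bounds the excess entropy of deterministic signals.

At positive entropy rate, however, $H(\ell)$ grows linearly and the theorem gives no information. Nor can one apply it to a deterministic signal extracted from a noisy one. Extraction uses windows of unbounded length, and such recodings can raise the block entropy above any prescribed sublinear rate \cite{Blum,Faln}. The noise may also be correlated on all scales, so that averaging need not reveal the hidden order at any definite speed.

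Here, we prove that noise cannot lower the threshold. For every stationary process, convergence of $\sum_\ell\EE(\ell)/(\ell\log^2\ell)$ rules out all long-range order other than that generated by periodic events, and no weaker monotone bound on $\EE(\ell)$ does. Thus, a totally ergodic process with a $\log\log\ell$ divergence must be mixing, whatever generates it, while one with a $\log\ell$ divergence need not be. For ergodic processes in continuous time there is no periodic exception, and the threshold is of order exactly $\log\ell$.

Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:main} states the results and outlines the method. Section~\ref{sec:conc} discusses what they say about the different signatures of long memory. The appendices contain the proofs.

\section{Background}
\label{sec:back}

Let $(X_t)_{t\in\Z}$ be a stationary process with values in a standard Borel space, such as a finite alphabet or $\R$. Let $T$ be the shift and write $X_{a:b}=X_a\ldots X_{b-1}$ and $X_{:b}=\ldots X_{b-2}X_{b-1}$. Logarithms are natural and $\Ex$ denotes expectation. We freely use the chain rule and the data processing, Fano, and Pinsker inequalities \cite{Gray}.

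The \emph{excess entropy} at length $\ell$ is:
\begin{align*}
\EE(\ell)=I[X_{:0};X_{0:\ell}]~.
\end{align*}
With $\gamma_j=I[X_0;X_j|X_{1:j}]$, the chain rule gives $\EE(\ell)=\sum_{j\geq1}\min(j,\ell)\gamma_j$. Hence $\EE(\ell)$ is nondecreasing, is finite for all $\ell\geq1$ or for none, and is unchanged by time reversal. When it is finite, its increments measure the failure of the Markov property:
\begin{align}
I[X_{:0};X_{n:m}|X_{0:n}]=\EE(m)-\EE(n)~,\qquad n\leq m~.
\label{eq:markov}
\end{align}
For a finite alphabet, $\EE(\ell)=H[X_{0:\ell}]-h_\mu\ell$, where $h_\mu$ is the entropy rate.

Long-range order is recorded by the \emph{tail}:
\begin{align*}
\Pi=\bigcap_{k\geq0}\sigma(X_{:-k})~,
\end{align*}
the events determined by the arbitrarily remote past. All $\sigma$-fields are taken modulo null sets. For a finite alphabet, $\Pi$ is the Pinsker factor, the largest factor of zero entropy. We call $f_\Pi=\Ex[f|\Pi]$ the \emph{deterministic component} of an observable $f$. A \emph{Kolmogorov process} is one with trivial tail. Such a process is mixing of all orders \cite{CFS}.

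An event is \emph{periodic} if it is invariant under $T^q$ for some $q\geq1$. Let $\Pi_{\rm per}$ be the $\sigma$-field that the periodic events generate. The process is \emph{totally ergodic} if $\Pi_{\rm per}$ is trivial.

The \emph{power spectrum} of a square-integrable observable $f$ is the measure $\sigma_f$ on $\R/\Z$ defined by:
\begin{align*}
\Ex\big[(f\circ T^t)\,\overline f\,\big]=\int e(t\theta)\,d\sigma_f(\theta)~,\qquad e(x)=e^{2\pi ix}~.
\end{align*}
An atom of $\sigma_f$ is a \emph{Bragg peak}. Some observable has a Bragg peak at $\theta$ exactly when there is a nonzero eigenfunction, $\psi\circ T=e(\theta)\psi$. The eigenfunctions with rational $\theta$ span $L^2(\Pi_{\rm per})$.

Two standard facts connect the spectrum to the tail. First, eigenfunctions are $\Pi$-measurable, so $\Pi_{\rm per}\subseteq\Pi$. Indeed, if a function $f$ of a finite block approximates $\psi$, then $e(t\theta)f\circ T^{-t}$ approximates it equally well for every $t$. Second, $\sigma_f-\sigma_{f_\Pi}$ is absolutely continuous. Indeed, the orthogonal complement of $L^2(\Pi)$ is the direct sum of the spaces $L^2(X_{:t+1})\ominus L^2(X_{:t})$, and $T$ maps each onto the next. So, the singular part of any power spectrum belongs to the deterministic component.

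By a \emph{continuous-time process} we mean either a stationary point process on $\R$ or a stationary process in a Polish space whose paths are right-continuous with left limits. Then $X_{a:b}$ is the restriction to $[a,b)$, and $\EE(\ell)$ and $\Pi$ are defined as above. The shifts act continuously on $L^2$, and power spectra are measures on $\R$.

\section{Intrinsic Memory of Long-Range Order}
\label{sec:main}

A periodic signal has bounded excess entropy, so a lower bound must exclude frequencies close to simple fractions. Define:
\begin{align*}
\Far(Q,L)=\big\{\theta\in\R/\Z:\ |\theta-p/q|\geq 1/L\text{ for all integers $p$ and }1\leq q\leq Q\big\}~.
\end{align*}
Our basic inequality says that each unit of deterministic power at these frequencies costs of order $\log Q$ nats.

\begin{theorem}
\label{thm:ineq}
Let $X$ be any stationary process and let $2\leq Q\leq L$ be integers. If $f$ is a function of $L^2$ consecutive outputs with $|f|\leq1$, then:
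\begin{align}
\sigma_{f_\Pi}\big(\Far(Q,L)\big)\leq C_0\,\frac{1+\EE(L^3)}{\log Q}~,
\label{eq:main}
\end{align}
where $C_0$ is an absolute constant. One may take $C_0=3\times10^6$.
\end{theorem}

The proof rests on two ideas. The first, developed in App.~\ref{app:timing}, is to treat the process as a clock. Cut two blocks out of a realization, hide the distance between them, and ask how much their contents reveal about that distance. This \emph{timing information} is at most the excess entropy. If the excess entropy grows slowly, then there is a scale at which both quantities are nearly constant. Take three blocks at that scale. The two timing errors are nearly independent, by Eq.~(\ref{eq:markov}), and yet their sum is hardly more uncertain than either one.

The second idea, in App.~\ref{app:lock}, is that independent errors can add without spreading only if they nearly fill cosets of a subgroup $q\Z$. In other words, the clock tells time modulo $q$ and does nothing more. A large $q$ would require much timing information, so usually $q\leq Q$. Appendix~\ref{app:spec} concludes that forecasts of the distant future are nearly periodic, and with them the deterministic component.

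The passage from a sum that does not spread to a subgroup is a known principle, due to Fournier for convolutions \cite{Four} and developed for entropy by Tao \cite{Tao}. Selecting a scale by telescoping entropies is also familiar; see, for example, Ref.~\cite{Hoch}. We need conditional, local versions, and we prove them directly. It matters that the bound in Eq.~(\ref{eq:main}) is linear in $\EE$, since this allows it to be summed over scales.

\begin{theorem}
\label{thm:test}
(a) If a stationary process satisfies:
\begin{align}
\sum_{\ell\geq2}\frac{\EE(\ell)}{\ell\log^2\ell}<\infty~,
\label{eq:test}
\end{align}
then $\Pi=\Pi_{\rm per}$. The power spectrum of every square-integrable observable is then absolutely continuous apart from Bragg peaks at rational frequencies. If the process is also totally ergodic, it is a Kolmogorov process.

(b) Let $G\geq1$ be nondecreasing, with $\sum_{\ell\geq2}G(\ell)/(\ell\log^2\ell)=\infty$. Then there is a totally ergodic binary process with $\EE(\ell)\leq G(\ell)$ for all $\ell$ whose autocorrelation function does not tend to zero. In particular, it is not mixing.
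\end{theorem}

Part (a) is proved in App.~\ref{app:rates}. Part (b) needs only zero-entropy examples, which belong to the setting Blume studied \cite{Blum}. We make no claim of novelty for it, but App.~\ref{app:sharp} gives a short proof of the form stated. Pairing such an example with an independent fair coin leaves $\EE(\ell)$ unchanged, so the test is also sharp at positive entropy rate.

For instance, the bound $\EE(\ell)=O\big(\log\ell/(\log\log\ell)^{a}\big)$ forces every totally ergodic process to mix if and only if $a>1$. For a finite alphabet, put $h_\mu(\ell)=H[X_0|X_{-\ell:0}]$. Bounded excess entropy means that $\sum_\ell(h_\mu(\ell)-h_\mu)$ converges, whereas Eq.~(\ref{eq:test}) asks only that:
\begin{align*}
\sum_{\ell\geq2}\frac{h_\mu(\ell)-h_\mu}{\log\ell}<\infty~.
\end{align*}

The examples in part (b) can stay below $\log\ell$ only by exploiting the arithmetic of discrete time. The next result, also proved in App.~\ref{app:rates}, makes this precise. Recall that an irrational $\theta$ is a \emph{Liouville number} if, for every $a$, some fraction with $q\geq2$ has $|\theta-p/q|<q^{-a}$. These numbers form a set of Hausdorff dimension zero. Put $c_0=1/(12C_0)$.

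\begin{theorem}
\label{thm:log}
(a) If a stationary ergodic discrete-time process has an observable with a Bragg peak at an irrational frequency, then $\limsup_{\ell\to\infty}\EE(\ell)/\log\ell\geq c_0$.

(b) If a stationary discrete-time process has $\liminf_{\ell\to\infty}\EE(\ell)/\log\ell=0$, then the singular part of every power spectrum is carried by the rational and Liouville frequencies.

(c) A stationary ergodic continuous-time process either is a Kolmogorov process or satisfies:
\begin{align*}
\liminf_{\ell\to\infty}\frac{\EE(\ell)}{\log\ell}\geq c_0~.
\end{align*}
\end{theorem}

The constant in parts (a) and (c) does not depend on how faint the order is. Weakening a hidden oscillation can postpone the logarithmic growth, but it cannot push the coefficient below $c_0$.

The order $\log\ell$ in part (c) is attained. Take a Poisson process of rate $2+\cos(t+\varphi)$ with a uniform random phase $\varphi$. It is ergodic and not mixing. The laws of $X_{0:\ell}$ at phases $\varphi$ and $\varphi'$ have relative entropy at most $\ell(\varphi-\varphi')^2$. Comparing each with the uniform mixture over $\lceil\sqrt\ell\,\rceil$ equally spaced phases gives $\EE(\ell)\leq I[\varphi;X_{0:\ell}]\leq\frac12\log\ell+O(1)$.

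The results also apply when $t$ is a spatial coordinate. Consider a translation-invariant Gibbs state of a chain of finite-valued spins whose pair energy at distance $r$, in thermal units, is at most $K(r)$ in absolute value. A block of length $\ell$ interacts with its exterior with energy at most $w=2\sum_r\min(r,\ell)K(r)$. Its conditional law given the exterior therefore has density at most $e^{2w}$ with respect to the free-boundary law, and so:
\begin{align*}
\EE(\ell)\leq4\sum_{r\geq1}\min(r,\ell)K(r)~.
\end{align*}
By Theorem~\ref{thm:test}, $\Pi=\Pi_{\rm per}$ whenever $\sum_{r\geq2} rK(r)/\log r<\infty$. By Theorem~\ref{thm:log}(a), an ergodic Gibbs state has no incommensurate Bragg peak whenever $K(r)=o(r^{-2})$. Both statements hold at every positive temperature and for couplings of either sign. Both cover interactions outside Ruelle's classical condition $\sum_r rK(r)<\infty$ \cite{Ruel}.

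\section{Conclusion}
\label{sec:conc}

Reference~\cite{MC} showed that informational and second-order signatures of long memory can disagree. The results here locate a point at which they must agree. A singular continuous spectrum, an incommensurate Bragg peak, and a failure of mixing in a totally ergodic process each force the series in Eq.~(\ref{eq:test}) to diverge. In continuous time, any long-range order in an ergodic process forces at least logarithmic growth.

This gives a general meaning to the contrast between $\log\log\ell$ and $\log\ell$. The critical renewal process itself has an infinite mean interevent interval, and its excess entropy is defined by conditioning on an event, so it lies outside our setting. Its rate, however, passes the test. In any totally ergodic stationary process with that rate, the stored information is unbounded, and yet none of it is permanent.

The implication runs in one direction only, since there are mixing processes whose excess entropy grows like a power of $\ell$ \cite{Debo12}. Also, our value of $c_0$ is far too small for use on data. The best constant in Theorem~\ref{thm:log}(c) lies between $c_0$ and $1/2$, and we have not determined it.

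\appendix

\section{Timing Information}
\label{app:timing}

Appendices~\ref{app:timing}--\ref{app:spec} prove Theorem~\ref{thm:ineq}. The left side of Eq.~(\ref{eq:main}) is at most $1$, so we may assume that $\log Q\geq100$ and that the excess entropy is finite at every length. Let $M$ be the least multiple of $Q$ with $M\geq5L$, so that $M\leq 6L$. Put:
\begin{align*}
N=M^2\qquad\text{and}\qquad\delta(n)=\EE(16n)-\EE(n)~.
\end{align*}
A block cut out at a random position is always recorded as a word, without its position. By stationarity, if the position is independent of $X$, then it is also independent of that word.

Let $S$ be uniform on $\{0,\ldots,N-1\}$ and independent of $X$. For a block length $n$ and a gap $g\geq0$, the \emph{timing information} is:
\begin{align*}
J(n,g)=I[S;\,X_{-n:0},\,X_{g+S:g+S+n}]~.
\end{align*}
Like $\EE$, it is unchanged by time reversal.

\begin{lemma}
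\label{lem:J}
We have $J(n,g)\leq\EE(n)$. If $n\geq N$ and $0\leq g\leq4n$, then:
\begin{align}
J(4n,4n)\leq J(n,g)+2\delta(n)~.
\label{eq:compare}
\end{align}
\end{lemma}

\begin{proof}
Write $A=X_{-n:0}$ and $C=X_{g+S:g+S+n}$. Since $S$ is independent of $A$, and also of $C$:
\begin{align*}
J(n,g)=I[S;C|A]\leq I[S,A;C]=I[A;C|S]\leq\EE(n)~.
\end{align*}
Extend the blocks outward by $A'=X_{-4n:-n}$ and $C'=X_{g+S+n:8n+S}$. The words that define $J(4n,4n)$ are $A'A$ and the last $4n$ letters of $CC'$. Hence:
\begin{align*}
J(4n,4n)\leq J(n,g)+I[S;A'|A,C]+I[S;C'|A',A,C]~.
\end{align*}
Now, $S$ is independent of $(A',A)$, and also of $(C,C')$. Applying Eq.~(\ref{eq:markov}) at each value of $S$ gives:
\begin{align*}
I[S;A'|A,C]&\leq I[S,C;A'|A]=I[C;A'|A,S]\leq\delta(n)~,\\
I[S;C'|A',A,C]&\leq I[S,A',A;C'|C]=I[A',A;C'|C,S]\leq\delta(n)~.\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:scale}
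There is an $n$ with $N\leq n\leq L^3/16$ for which the number:
\begin{align*}
\epsilon=J(n,n)-J(4n,4n)+3\delta(n)+\frac1{\log L}
\end{align*}
satisfies $\delta(n)\leq\epsilon\leq(1+14\,\EE(L^3))/\log L$.
\end{lemma}

\begin{proof}
The lower bound holds for all $n\geq N$, by Eq.~(\ref{eq:compare}) with $g=n$. Let $k_0$ be the largest integer with $4^{k_0+1}N\leq L^3$. Since $N\leq36L^2$ and $\log L\geq100$, we have $k_0\geq\frac12\log L$. Sum $J(n,n)-J(4n,4n)+3\delta(n)$ over $n=4^kN$ with $0\leq k<k_0$. The sum telescopes to at most $J(N,N)+6\,\EE(L^3)\leq7\,\EE(L^3)$. Choose its smallest term.
\end{proof}

Fix this $n$ and $\epsilon$. Let $U$ and $V$ be uniform on $\{0,\ldots,N-1\}$, with $U$, $V$, and $X$ independent. From now on, $A$, $B$, and $C$ denote the three words:
\begin{align*}
A=X_{-2n-U:-n-U}~,\qquad B=X_{0:n}~,\qquad C=X_{2n+V:3n+V}~.
\end{align*}
The gaps between them are $n+U$ and $n+V$. Divide $\{0,\ldots,N-1\}$ into consecutive \emph{windows} of length $M$ and write $V=YM+R$ with $0\leq R<M$. Thus, $Y$ is the window containing $V$, and $R$ is uniform and independent of $Y$. Put:
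\begin{align*}
W=U+R\qquad\text{and}\qquad Z=(A,B,C,Y)~.
\end{align*}
Revealing $Y$ ensures that the unknown part $W$ of the total gap is almost uniformly distributed.

\begin{lemma}
\label{lem:three}
We have $I[U,A;V,C|B]\leq\delta(n)\leq\epsilon$ and $I[R;W|Z]\leq\epsilon$.
\end{lemma}

\begin{proof}
The variable $U$ is independent of $(V,B,C)$, and $V$ is independent of $(U,A,B)$. So, $I[U,A;V,C|B]=I[A;C|B,U,V]\leq\delta(n)$, by Eq.~(\ref{eq:markov}). It follows that:
\begin{align}
H[W|R,Z]=H[U|A,B,C,V]\geq H[U|A,B]-\delta(n)=\log N-J(n,n)-\delta(n)~.
\label{eq:lower}
\end{align}

For an upper bound on $H[W|Z]$, fix $Y=y$ and put $g=3n+yM\leq4n$. Given $W=w$, the words $A$ and $C$ are distributed as two blocks separated by a gap $g+w$. Every $w$ in $\Omega=\{M-1,\ldots,N-1\}$ has probability exactly $1/N$. So, on the event $W\in\Omega$, the law of $(W,A,C)$ agrees with the law of the triple defining $J(n,g)$ on the event $S\in\Omega$. Since conditioning reduces entropy:
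\begin{align*}
\Pr(W\in\Omega)\,H[W|A,C,Y=y,W\in\Omega]\leq\log N-J(n,g)~.
\end{align*}
The complementary event has probability at most $1/M$, and $W$ takes at most $2N$ values. Writing $H_2$ for the binary entropy function, we obtain:
\begin{align*}
H[W|A,C,Y=y]\leq\log N-J(n,g)+H_2(1/M)+\frac{\log2N}{M}~.
\end{align*}
The last two terms total at most $1/\log L$. Using Eq.~(\ref{eq:compare}), averaging over $y$, and conditioning further on $B$ gives:
\begin{align*}
H[W|Z]\leq\log N-J(4n,4n)+2\delta(n)+\frac1{\log L}~.
\end{align*}
Subtract Eq.~(\ref{eq:lower}).
\end{proof}

\section{Locking to a Short Period}
\label{app:lock}

For probability vectors on $\Z$, let $\Delta(p,p')=\sum_u\big(\sqrt{p(u)}-\sqrt{p'(u)}\big)^2$ be the squared Hellinger distance, and define it likewise for general laws. It is at most $2$ and at most the relative entropy. Its square root is a metric, and $\sum_u\min(p(u),p'(u))\geq1-\sqrt{\Delta(p,p')}$. Let $\tau_tp(u)=p(u-t)$.

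Define the posterior laws of the two gaps, as vectors on $\Z$:
\begin{align*}
\lambda_{ab}(u)=\Pr(U=u|A=a,B=b)~,\qquad\rho_{bc}(v)=\Pr(V=v|B=b,C=c)~.
\end{align*}
Since $V$ is independent of $B$:
\begin{align}
\Ex[\rho_{BC}(v)|B=b]=1/N~,\qquad0\leq v<N~.
\label{eq:flat}
\end{align}
Statements about a fixed $b$ are meant for almost every $b$. We measure how visible a time shift $t$ is, to the left and to the right of the word $b$, by:
\begin{align*}
D_b^-(t)=\Ex[\Delta(\tau_t\lambda_{AB},\lambda_{AB})|B=b]~,\qquad
D_b^+(t)=\Ex[\Delta(\tau_t\rho_{BC},\rho_{BC})|B=b]~.
\end{align*}
Both functions are even, vanish at $0$, and satisfy:
\begin{align}
D_b^\pm(t+t')\leq2D_b^\pm(t)+2D_b^\pm(t')~.
\label{eq:tri}
\end{align}
Let $V'$ be a conditionally independent copy of $V$ given $(B,C,Y)$. Likewise, let $U'$ be a conditionally independent copy of $U$ given $A$, $B$, and the window containing $U$. Put:
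\begin{align*}
\eta(b)=\Ex[D_b^-(V-V')|B=b]+\Ex[D_b^+(U-U')|B=b]~.
\end{align*}
The next lemma says that a typical timing error on one side is invisible on the other.

\begin{lemma}
\label{lem:eta}
$\Ex\,\eta(B)\leq96\epsilon$.
\end{lemma}

\begin{proof}
Let $p_Z$ and $p_{Z,R}$ be the conditional laws of $W$ given $Z$ and given $(Z,R)$, in versions defined everywhere. The law $p_{Z,R}$ is the translate by $R$ of the law of $U$ given $(A,B,C,V)$. So, by Lemma~\ref{lem:three}:
\begin{align*}
\Ex\,\Delta(p_{Z,R},p_Z)\leq I[R;W|Z]\leq\epsilon~,\qquad
\Ex\,\Delta(p_{Z,R},\tau_R\lambda_{AB})\leq I[U;V,C|A,B]\leq\epsilon~.
\end{align*}
Hence $F=\Delta(\tau_R\lambda_{AB},p_Z)$, a function of $(A,B,C,V)$, has $\Ex F\leq4\epsilon$.

Let $P$ be the law of $(A,B,C,V)$. Let $\widetilde P$ have the same $(A,B)$ and $(B,C,V)$ marginals, but with $A$ independent of $(C,V)$ given $B$. Then $\Delta(P,\widetilde P)\leq I[A;C,V|B]\leq\epsilon$. The densities of these two laws with respect to a common measure satisfy $\widetilde p\leq2p+2(\sqrt{\widetilde p}-\sqrt p)^2$. Since $0\leq F\leq2$:
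\begin{align*}
\widetilde\Ex F\leq2\,\Ex F+4\Delta(P,\widetilde P)\leq12\epsilon~.
\end{align*}

Under $\widetilde P$, draw a conditionally independent copy $R'$ of $R$ given $Z$. The triangle inequality through $p_Z$ gives:
\begin{align*}
\widetilde\Ex\,\Delta(\tau_R\lambda_{AB},\tau_{R'}\lambda_{AB})\leq48\epsilon~.
\end{align*}
Under $\widetilde P$, the law of $R$ given $Z$ does not depend on $A$. So, $(B,R-R')$ has the law of $(B,V-V')$, and $A$ is independent of $R-R'$ given $B$. The left side therefore equals $\Ex D_B^-(V-V')$.

Time reversal preserves $\EE$, $J$, and hence $\epsilon$, and it exchanges $(A,U)$ with $(C,V)$. The same argument thus gives $\Ex D_B^+(U-U')\leq48\epsilon$.
\end{proof}

We now show that a shift that is moderately hard to see is in fact almost invisible.

\begin{lemma}
\label{lem:gap}
Let $|t|\leq M/4$. If $D_b^+(t)\leq1/16$, then $D_b^-(t)\leq8\eta(b)$. The same holds with $+$ and $-$ exchanged.
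\end{lemma}

\begin{proof}
Condition on $B=b$ throughout and write $\rho=\rho_{bC}$. Let $\mathcal V$ be the set of $v\in\{0,\ldots,N-1\}$ for which $v$ and $v+t$ lie in the same window. It omits a fraction $|t|/M$ of the values. By Eq.~(\ref{eq:flat}) and Jensen's inequality:
\begin{align}
\Ex\sum_{v\in\mathcal V}\min\big(\rho(v),\rho(v+t)\big)\geq1-\sqrt{D_b^+(t)}-\frac{|t|}M\geq\frac12~.
\label{eq:overlap}
\end{align}
For $v$ in a window of positive $\rho$-mass, let $d(v)$ be the mean of $D_b^-(v-v')$ when $v'$ is drawn from $\rho$ conditioned on that window. By definition, $\Ex\sum_v\rho(v)d(v)\leq\eta(b)$. For $v\in\mathcal V$ in such a window, Eq.~(\ref{eq:tri}) gives $D_b^-(t)\leq2d(v)+2d(v+t)$. Multiply by $\min(\rho(v),\rho(v+t))$, sum over $v$, and average over $C$. With Eq.~(\ref{eq:overlap}), this yields $\frac12D_b^-(t)\leq4\eta(b)$. The other case is symmetric.
\end{proof}

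Call $b$ \emph{good} if $\eta(b)\leq1/512$. Call it \emph{locked} if it is good and $D_b^-(q)\leq1/16$ for some $1\leq q\leq Q$. In that case, let $q(b)$ be the least such $q$.

\begin{lemma}
\label{lem:lock}
If $b$ is locked, then $D_b^+(t)\leq8\eta(b)$ for every multiple $t$ of $q(b)$ with $0\leq t\leq M/4$. Moreover:
\begin{align*}
\Pr(B\text{ is not locked})\leq512\,\Ex\,\eta(B)+\frac{2\,\EE(n)}{\log Q}~.
\end{align*}
\end{lemma}

\begin{proof}
Let $b$ be good and put $\Gamma=\{t:|t|\leq M/4,\ D_b^-(t)\leq1/16\}$. For $t\in\Gamma$, two applications of Lemma~\ref{lem:gap} show that $D_b^+(t)$ and then $D_b^-(t)$ are at most $8\eta(b)\leq1/64$. By Eq.~(\ref{eq:tri}), if $t,t'\in\Gamma$ and $|t+t'|\leq M/4$, then $t+t'\in\Gamma$. Since $Q\leq M/4$, the first claim follows by induction.

Now, let $b$ be good but not locked. For each $v'$, consider the list of those $v$ in the window of $v'$ with $D_b^-(v-v')\leq1/64$. By Eq.~(\ref{eq:tri}), distinct members differ by more than $Q$. So, the list has at most $M/Q$ members. Given $B=b$, Markov's inequality places $V$ in the list of $V'$ with probability at least $1-64\eta(b)\geq7/8$. Fano's argument gives:
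\begin{align*}
H[V|C,Y,B=b]\leq H[V|V',Y,B=b]\leq\log2+\log M-\tfrac78\log Q~.
\end{align*}
Since $Y$ is a function of $V$ and $H[V|Y,B=b]=\log M$:
\begin{align*}
I[V;C|B=b]\geq I[V;C|Y,B=b]\geq\tfrac78\log Q-\log2\geq\tfrac12\log Q~.
\end{align*}
The average of the left side over all $b$ is $J(n,n)\leq\EE(n)$. So, $B$ is good but not locked with probability at most $2\,\EE(n)/\log Q$. Finally, $\Pr(B\text{ is not good})\leq512\,\Ex\,\eta(B)$.
\end{proof}

\section{From Short Periods to Power Spectra}
\label{app:spec}

Shifting $f$ does not change $\sigma_{f_\Pi}$, and $L^2\leq n$. So, we may take $f$ to be a function of $X_{0:n}$. For $0\leq v<N$, define its forecasts from the middle block and from the entire past:
\begin{align*}
\phi_v(b)=\Ex[f\circ T^{2n+v}|B=b]~,\qquad\Phi_v=\Ex[f\circ T^{2n+v}|X_{:n}]~.
\end{align*}
Set both to zero for other $v$. Write $\widehat\phi_b(\theta)=N^{-1/2}\sum_v\phi_v(b)e(-v\theta)$ and define $\widehat\Phi(\theta)$ in the same way. Note that $\int|\widehat\phi_b|^2d\theta\leq1$.

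First, we bound the power of $\phi$ on the set $\Far'=\Far(Q,M/4)$. Bayes' rule gives $\phi_v(b)=N\,\Ex[f(C)\rho_{BC}(v)|B=b]$ for all $v\in\Z$. By the Cauchy--Schwarz inequality and Eq.~(\ref{eq:flat}):
\begin{align*}
|\phi_{v+t}(b)-\phi_v(b)|^2\leq4N\,\Ex\Big[\big(\sqrt{\rho_{BC}(v+t)}-\sqrt{\rho_{BC}(v)}\big)^2\,\Big|\,B=b\Big]~.
\end{align*}
Summing over $v\in\Z$ and applying Parseval's identity yields:
\begin{align}
\int|1-e(t\theta)|^2\,|\widehat\phi_b(\theta)|^2d\theta\leq4D_b^+(t)~.
\label{eq:parseval}
\end{align}
Let $b$ be locked, with $q=q(b)$, and put $m=\lfloor M/(4q)\rfloor+1$. Write $\|x\|$ for the distance from $x$ to $\Z$. For $\theta\in\Far'$ we have $\|q\theta\|\geq4q/M>1/m$, and so:
\begin{align*}
\frac1m\sum_{k=0}^{m-1}|1-e(kq\theta)|^2\geq2-\frac1{m\|q\theta\|}\geq1~.
\end{align*}
Average Eq.~(\ref{eq:parseval}) over these $t=kq$. Lemma~\ref{lem:lock} then gives $\int_{\Far'}|\widehat\phi_b|^2d\theta\leq32\eta(b)$. Adding the words that are not locked and using Lemma~\ref{lem:eta}:
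\begin{align}
\Ex\int_{\Far'}|\widehat\phi_B|^2d\theta\leq544\cdot96\,\epsilon+\frac{2\,\EE(n)}{\log Q}~.
\label{eq:phi}
\end{align}

Second, we pass to the entire past. Pinsker's inequality and Eq.~(\ref{eq:markov}) give $\Ex|\Phi_v-\phi_v(B)|^2\leq2\delta(n)\leq2\epsilon$. Therefore:
\begin{align}
\Ex\int_{\Far'}|\widehat\Phi|^2d\theta\leq4\epsilon+2\,\Ex\int_{\Far'}|\widehat\phi_B|^2d\theta~.
\label{eq:Phi}
\end{align}

Third, we pass to the tail. Since $\Pi$ is shift invariant and contained in $\sigma(X_{:n})$, we have $\Ex[\Phi_v|\Pi]=f_\Pi\circ T^{2n+v}$ for $0\leq v<N$. By Jensen's inequality:
\begin{align*}
\Ex|\widehat\Phi(\theta)|^2\geq\Ex\big|\Ex[\widehat\Phi(\theta)|\Pi]\big|^2=\int F_N(\theta-\omega)\,d\sigma_{f_\Pi}(\omega)~,
\end{align*}
where $F_N(x)=N^{-1}|\sum_{v=0}^{N-1}e(vx)|^2$ is the Fej\'er kernel. It has integral $1$ and obeys $F_N(x)\leq1/(4N\|x\|^2)$, so its mass on $\|x\|\leq1/M$ is at least $1-M/(2N)\geq1/2$. Since $1/L\geq5/M$, every point within $1/M$ of $\Far(Q,L)$ lies in $\Far'$. Integrating over $\theta\in\Far'$ and using Eqs.~(\ref{eq:phi}) and (\ref{eq:Phi}), we find:
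\begin{align*}
\sigma_{f_\Pi}\big(\Far(Q,L)\big)\leq2\,\Ex\int_{\Far'}|\widehat\Phi|^2d\theta\leq208904\,\epsilon+\frac{8\,\EE(n)}{\log Q}~.
\end{align*}
By Lemma~\ref{lem:scale} and $Q\leq L$, this is at most $3\times10^6\,(1+\EE(L^3))/\log Q$. Theorem~\ref{thm:ineq} is proved.

\section{Rates of Divergence}
\label{app:rates}

Call $f$ \emph{local} if it depends on a finite block and $|f|\leq1$. Local functions span a dense subspace of $L^2$, so their deterministic components span a dense subspace of $L^2(\Pi)$. For a Borel set of frequencies, the observables whose spectrum it carries form a closed subspace. So, if one set carries $\sigma_{f_\Pi}$ for every local $f$, then it carries the spectrum of every element of $L^2(\Pi)$.

Put $Q_j=2^{2^j}$ and $\Far_j=\Far(Q_j,Q_j^4)$. We first note that every irrational $\theta$ lies in infinitely many $\Far_j$. Otherwise, for all large $j$, there is a fraction $r_j$ with denominator at most $Q_j$ and $|\theta-r_j|<Q_j^{-4}$. Then:
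\begin{align*}
|r_j-r_{j+1}|<Q_j^{-4}+Q_j^{-8}<\frac1{Q_jQ_{j+1}}~,
\end{align*}
which forces $r_j=r_{j+1}$. The $r_j$ are thus eventually constant, and $\theta$ is rational.

\begin{proof}[Proof of Theorem~\ref{thm:test}(a)]
The terms of Eq.~(\ref{eq:test}) with $Q_j^{12}\leq\ell<Q_{j+1}^{12}$ sum to at least $\EE(Q_j^{12})/(24\log Q_j)$. Hence $\sum_j(1+\EE(Q_j^{12}))/\log Q_j$ converges. By Theorem~\ref{thm:ineq}, so does $\sum_j\sigma_{f_\Pi}(\Far_j)$ for each local $f$. By the Borel--Cantelli lemma, $\sigma_{f_\Pi}$-almost every $\theta$ lies in only finitely many $\Far_j$ and is therefore rational. Thus, $L^2(\Pi)$ is spanned by eigenfunctions of rational frequency, which means that $\Pi=\Pi_{\rm per}$. The remaining claims follow from Sec.~\ref{sec:back}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(a)]
Let $\psi$ be an eigenfunction of irrational frequency $\theta$. By ergodicity we may take $|\psi|=1$. The function $f=\Ex[\psi|X_{-r:r}]$ is local. Since $\psi$ is $\Pi$-measurable:
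\begin{align*}
\sigma_{f_\Pi}(\{\theta\})\geq\big|\Ex[f_\Pi\overline\psi]\big|^2=\big|\Ex[f\overline\psi]\big|^2=:a_r~,
\end{align*}
and $a_r\to1$ as $r\to\infty$. For the infinitely many large $j$ with $\theta\in\Far_j$, Theorem~\ref{thm:ineq} gives $a_r\log Q_j\leq C_0(1+\EE(Q_j^{12}))$. So, $\limsup\EE(\ell)/\log\ell\geq a_rc_0$ for every $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(b)]
For $j\geq2$, choose $\ell_j$ with $1+\EE(\ell_j)\leq j^{-3}\log\ell_j$. Put $L_j=\lfloor\ell_j^{1/3}\rfloor$ and $Q'_j=\lceil L_j^{1/j}\rceil$. For local $f$, Theorem~\ref{thm:ineq} gives $\sigma_{f_\Pi}(\Far(Q'_j,L_j))=O(j^{-2})$. So, $\sigma_{f_\Pi}$-almost every $\theta$ is, for all large $j$, within $1/L_j$ of a fraction with denominator at most $Q'_j$. Since $\log L_j/\log Q'_j\to\infty$, such a $\theta$ is rational or Liouville. These frequencies therefore carry the spectrum of every element of $L^2(\Pi)$, and hence the singular part of every spectrum.
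\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(c)]
Suppose that $\Pi$ is nontrivial. It has no atoms. Indeed, each shift of an atom either equals it or is disjoint from it. By continuity an atom would be invariant, and by ergodicity it would have probability one. So, there is a $\Pi$-measurable $\psi$ with values $\pm1$ and mean zero. Let $f=\Ex[\psi|X_{-r:r}]$, and let $\sigma$ be the power spectrum of $f_\Pi$, a measure on $\R$. By ergodicity $\sigma(\{0\})=0$. The total mass $a_r$ of $\sigma$ tends to $1$ as $r\to\infty$.

For $s\in[1,2]$, cut the path into consecutive segments of duration $s$. They form a stationary discrete-time process with tail $\Pi$ and excess entropy $\EE(s\ell)$. In this process, the spectrum of $f_\Pi$ is the image of $\sigma$ under $\omega\mapsto s\omega\bmod1$. For all large $Q$, uniformly in $s$, Theorem~\ref{thm:ineq} gives:
\begin{align*}
\sigma\big\{\omega:s\omega\bmod 1\in\Far(Q,Q^4)\big\}\leq C_0\,\frac{1+\EE(2Q^{12})}{\log Q}~.
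\end{align*}
The complement of $\Far(Q,Q^4)$ has Lebesgue measure at most $2Q^{-2}$. So, for each $\omega\neq0$, the proportion of $s\in[1,2]$ with $s\omega\bmod1\in\Far(Q,Q^4)$ tends to $1$. By dominated convergence, the average over $s$ of the left side tends to $a_r$ as $Q\to\infty$. Since $\EE$ is nondecreasing and $\log(Q+1)/\log Q\to1$, we obtain $\liminf\EE(\ell)/\log\ell\geq a_rc_0$ for every $r$.
\end{proof}

\section{Nonmixing Processes at the Threshold}
\label{app:sharp}

We prove Theorem~\ref{thm:test}(b). The construction breaks the periodicity of a signal at a random scale, spread so widely that no single scale contributes much entropy. Note that $G$ is unbounded.

Write $H_\ell(\mu)$ for the entropy of a block of length $\ell$ under a stationary law $\mu$ on $\{0,1\}^\Z$. Let $\mathcal C$ be the set of finitely supported stationary laws with:
\begin{align*}
\tfrac13<\mu(X_0=1)<\tfrac23\qquad\text{and}\qquad\inf_\ell\big(G(\ell)-H_\ell(\mu)\big)>0~.
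\end{align*}
It contains the even mixture of the two constant sequences.

Fix $\mu\in\mathcal C$, a finite mixture of periodic orbits. For large $D$, form a word of length $D$ by concatenating one stretch of each orbit, with length proportional to that orbit's weight, up to rounding. Repeating this word with a uniform phase defines a stationary law $\omega_D$. Its $\ell$-block distribution is within $K_\mu\ell/D$ of that of $\mu$ in total variation, where $K_\mu$ depends only on $\mu$.

Choose primes $D_j$ with $2^{2^j}<D_j<2^{2^j+1}$ and put $G_j=G(\lceil D_j^{1/3}\rceil)$. Grouping the terms of the divergent series shows that $\sum_j2^{-j}G_j=\infty$. Summation by parts then gives $\sum_j2^{-j}(G_j-G_{j-1})=\infty$. So, for every $i\geq2$, there is a finitely supported probability vector $(p_j)_{j\geq i}$ with:
\begin{align*}
p_j\leq\tfrac14\,2^{-j}(G_j-G_{j-1})~.
\end{align*}
Let $\nu_i=\sum_{j\geq i}p_j\omega_{D_j}$. Then $\nu_i\to\mu$ weakly as $i\to\infty$.

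We claim that $\nu_i\in\mathcal C$ for large $i$. Given $\ell$, merge all components with $D_j\geq\ell^3$ into one. Its $\ell$-block distribution is within $\kappa=K_\mu\ell/\max(D_i,\ell^3)$ of that of $\mu$, and $\kappa\ell\leq K_\mu D_i^{-1/3}$. By Fano's inequality, its block entropy is at most $H_\ell(\mu)+\kappa\ell\log2+H_2(\kappa)=H_\ell(\mu)+o(1)$, uniformly in $\ell$. If $\ell^3\leq D_i$, there are no other components, and $H_\ell(\nu_i)\leq H_\ell(\mu)+o(1)$.

Otherwise, bound the entropy of the component label by its cross entropy against the weights $1/2$ for the merged component and $2^{-j}$ for each other one. Since $H_\ell(\omega_D)\leq\log D$ and $j\log2+\log D_j\leq2^{j+1}$:
\begin{align*}
H_\ell(\nu_i)&\leq H_\ell(\mu)+o(1)+\log2+\sum_{j\geq i:\,D_j<\ell^3}p_j\,(j\log2+\log D_j)\\
&\leq H_\ell(\mu)+o(1)+\log2+\tfrac12G(\ell)~.
\end{align*}
Here, $H_\ell(\mu)$ is bounded in $\ell$, while $G(\ell)\geq G_i\to\infty$. This proves the claim.

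For the indicator $u$ of a cylinder set and integers $q,k\geq1$, define the weakly open sets of stationary laws:
\begin{align*}
\mathcal O(u,q,k)&=\Big\{\nu:\Big\|\frac1m\sum_{t=0}^{m-1}u\circ T^{qt}-\nu(u)\Big\|_{L^2(\nu)}<\frac1k\text{ for some }m\Big\}~,\\
\mathcal O'(k)&=\big\{\nu:\nu(X_0\neq X_m)<1/k\text{ for some }m\geq k\big\}~.
\end{align*}
Each $\mathcal O'(k)$ contains $\mathcal C$. Also, $\nu_i\in\mathcal O(u,q,k)$ for large $i$. Indeed, $q$ is then coprime to every $D_j$ with $j\geq i$. So, on the $j$th orbit the averages converge to $\omega_{D_j}(u)$, which is uniformly close to $\mu(u)$ and hence to $\nu_i(u)$.

Each of these countably many open sets is therefore dense in the compact closure of $\mathcal C$. By Baire's theorem, some $\nu$ in that closure belongs to all of them. It has $\EE(\ell)\leq H_\ell(\nu)\leq G(\ell)$ for every $\ell$. Membership in every $\mathcal O(u,q,k)$ makes the projection of each $u$ onto the $T^q$-invariant functions constant, so $\nu$ is totally ergodic. Finally, $X_0$ has variance at least $2/9$, and membership in every $\mathcal O'(k)$ makes the normalized autocorrelation approach $1$ along a sequence of lags tending to infinity. This completes the proof.

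\end{document}
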